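\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks[2]
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ub}{\overline{u}}
\newcommand{\Bb}{\overline{B}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\title{\bf Multiobjective interval-valued optimization with H\"older data: Qualification-free KKT conditions for approximate solutions and the sharp exponent $1/2$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract}.
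This paper studies KKT conditions for weak $\varepsilon$-minimal solutions of a multiobjective interval-valued optimization problem. Zhang, Liu and Huang obtained such a condition for locally Lipschitz data under the basic constraint qualification. We prove an approximate multiplier rule that requires no constraint qualification and only local $\frac12$-H\"older continuity. It provides a small proximal subgradient of the Lagrangian at a single nearby point, with the best possible constant, and it implies a stronger form of their theorem. The exponent is sharp: the rule fails for a problem in the plane whose data are locally $\alpha$-H\"older for every $\alpha<\frac12$. For Lipschitz data we deduce that every approximate solution is a modified approximate KKT point, without convexity or Slater's condition. An application to noncooperative games is included.

\section{Introduction}\label{sec1}

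An algorithm for a multiobjective problem normally stops at a point that is optimal only up to a tolerance. It is therefore natural to ask which multiplier rule survives near such a point. The question has been studied since the work of Ekeland \cite{Ekeland} and Loridan \cite{Loridan}. For locally Lipschitz data, Chuong and Kim \cite{CK} obtained Fritz John conditions, and Son et al.\ \cite{STW} obtained KKT conditions under a constraint qualification.

Uncertain objective values lead to multiobjective interval-valued optimization problems (for short, MIOPs); see \cite{Tuyen,HTT,QAT} for approximate solutions of interval-valued problems. Zhang, Liu and Huang \cite{ZLH} treated MIOPs under the center-width order of \cite{IT}. Their main optimality condition \cite[Theorem 4.1]{ZLH} reads as follows, in the notation of Section \ref{sec2}. Suppose that the data are locally Lipschitz, $\ub$ is weak $\varepsilon$-minimal, and the basic constraint qualification (for short, BCQ) holds at all feasible points within distance $\delta$ of $\ub$. Then one of these points, $x_\delta$, satisfies
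\begin{equation}\label{eq:old}
0\in\sum_{k\in K}\lambda_k\partial^0F_k(x_\delta)+\sum_{j\in J}\mu_j\partial^0g_j(x_\delta)+\frac1\delta\max_{k\in K}\{\varepsilon_k\}\,\mathbb{B}^n,\qquad \mu_jg_j(x_\delta)=0\quad(j\in J),
\end{equation}
with nonnegative multipliers such that $\sum_k\lambda_k=1$.

Three other lines of work bear on the hypotheses of this theorem. First, approximate KKT conditions hold at exact solutions without a constraint qualification, both for smooth data \cite{AMS,GJN} and for locally Lipschitz data \cite{TYW}. Second, fuzzy multiplier rules hold for lower semicontinuous data \cite{BTZ}, and Kruger and Mehlitz \cite{KM} proved one for $\varepsilon$-minimal points. In these rules the objective and the constraints are differentiated at possibly different points, so they do not produce an almost stationary point of a Lagrangian. Third, the modified approximate KKT points of \cite{DDTA,KSDD} measure complementarity at the given approximate solution. Approximate solutions are known to have this property for convex problems under Slater's condition; see \cite[Theorem 3.9]{KSDD}.

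We determine on the H\"older scale how much regularity a multiplier rule at a single point requires. The contributions are the following.
\begin{itemize}
\item[(i)] Let the data be locally $\frac12$-H\"older and let $\eta>0$. With no constraint qualification, we find an almost feasible point within distance $\delta$ of $\ub$ at which a Lagrangian with $\sum_k\lambda_k=1$ has a proximal subgradient $\xi$ satisfying
$$
\delta\|\xi\|+\sum_{j\in J}\mu_j|g_j(\ub)|<\frac12\sum_{k\in K}\lambda_k\varepsilon_k+\eta .
$$
This is one case of our main result, Theorem \ref{th:main}.
\item[(ii)] The H\"older exponent $\frac12$ cannot be lowered (Theorem \ref{th:sharp}). The factor $\frac12$ cannot be reduced, and $\eta$ cannot be removed (Examples \ref{ex1} and \ref{ex2}).
\item[(iii)] For Lipschitz data, Theorem \ref{th:main} implies \eqref{eq:old} under a weaker qualification, with smaller subdifferentials and a smaller ball (Corollary \ref{co:exact}). It also removes convexity and Slater's condition from the result on modified KKT points (Corollary \ref{co:mod}).
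\end{itemize}
The main tool is a scalarization theorem for $\frac12$-H\"older mappings. The results also apply to real-valued problems. As far as we know, the threshold $\frac12$ is new even for exact solutions of such problems.

Section \ref{sec2} fixes the notation. Section \ref{sec3} proves the scalarization theorem and constructs a counterexample below the exponent $\frac12$. Section \ref{sec4} derives the KKT conditions and shows their sharpness. Section \ref{sec5} treats games, and Section \ref{sec6} concludes.

\section{Preliminaries}\label{sec2}

The norm $\|\cdot\|$ is Euclidean, $\mathbb{B}^n$ is the closed unit ball of $\R^n$, and $t_+:=\max\{t,0\}$. We write $\mathcal I$ for the family of compact intervals $Q=[\underline q,\overline q]$, which are added endpoint by endpoint. The center of $Q$ is $q^c=(\underline q+\overline q)/2$ and its width is $q^w=(\overline q-\underline q)/2$.

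\begin{definition}(\cite{IT,ZLH})
For $Q,R\in\mathcal I$, we write $Q\preccurlyeq_{CW}R$ if $q^c\le r^c$ and $q^w\le r^w$. We write $Q\prec_{CW}R$ if both inequalities are strict.
\end{definition}

\begin{definition}
Let $0<\alpha\le1$. A mapping $h:\R^n\to\R^N$ is locally $\alpha$-H\"older if every point has a neighbourhood on which $\|h(y)-h(z)\|\le L\|y-z\|^\alpha$ for some $L>0$. An interval-valued function is locally $\alpha$-H\"older if its center and width are. The case $\alpha=1$ is local Lipschitz continuity.
\end{definition}

Let $\psi:\R^n\to\R$ be continuous. The proximal subdifferential $\partial_P\psi(x)$ consists of the vectors $\xi$ such that, for some $C\ge0$ and all $y$ near $x$,
$$
\psi(y)-\psi(x)\ge\langle\xi,y-x\rangle-C\|y-x\|^2 .
$$
The limiting subdifferential $\partial\psi(x)$ consists of all limits of sequences $\xi_i\in\partial_P\psi(x_i)$ with $x_i\to x$. For locally Lipschitz functions we use the following standard facts \cite{Mord,RW}:
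\begin{itemize}
\item[(P1)] $\partial\psi$ has nonempty values and a closed graph, and it is locally bounded. The Clarke generalized gradient is $\partial^0\psi(x)=\operatorname{co}\partial\psi(x)$.
\item[(P2)] $\partial(\sum_ia_i\psi_i)(x)\subset\sum_ia_i\partial\psi_i(x)$ for finitely many $a_i\ge0$.
\end{itemize}

Let $K=\{1,\dots,m\}$ and $J=\{1,\dots,p\}$. Given $F_k:\R^n\to\mathcal I$ and $g_j:\R^n\to\R$, the problem MIOP is
$$
\textrm{Min}\;F(u):=(F_1(u),\dots,F_m(u))\quad\textrm{s.t.}\quad u\in S:=\{u\in\R^n:g_j(u)\le0\ \ \forall j\in J\}.
$$
The center and width of $F_k$ are denoted by $F_k^c$ and $F_k^w$. For locally Lipschitz $F_k$ we put $\partial^0F_k:=\operatorname{co}(\partial^0F_k^c\cup\partial^0F_k^w)$, as in \cite{ZLH}. We also put $\Bb(\ub,\delta):=\{z\in S:\|z-\ub\|\le\delta\}$.

\begin{definition}(\cite{ZLH})
Let $\varepsilon\in\R^m_+$ and $\ub\in X\subset S$.
\begin{itemize}
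\item[(i)] The point $\ub$ is weak $\varepsilon$-minimal on $X$, written $\ub\in M(F,X,\varepsilon)$, if no $z\in X$ satisfies $F_k(z)+[0,\varepsilon_k]\prec_{CW}F_k(\ub)$ for all $k\in K$.
\item[(ii)] The point $\ub$ is locally weak $\varepsilon$-quasi-minimal if no $z\in S$ in some neighbourhood of $\ub$ satisfies $F_k(z)+[0,\varepsilon_k\|z-\ub\|]\prec_{CW}F_k(\ub)$ for all $k\in K$.
\end{itemize}
For $\varepsilon=0$ these are the weak minimal and the locally weak minimal solutions.
\end{definition}

Note that adding $[0,\varepsilon_k]$ raises both the center and the width by $\varepsilon_k/2$. Note also that $\ub\in M(F,S,\varepsilon)$ implies $\ub\in M(F,\Bb(\ub,\delta),\varepsilon)$ for every $\delta>0$.

\begin{definition}
A normalized multiplier is a pair $(\lambda,\mu)$ with $\lambda=(\lambda^c,\lambda^w)\in\R^m_+\times\R^m_+$ and $\mu\in\R^p_+$, such that the numbers $\lambda_k:=\lambda_k^c+\lambda_k^w$ sum to $1$. Its Lagrangian is
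$$
\mathcal L_{\lambda,\mu}:=\sum_{k\in K}(\lambda_k^cF_k^c+\lambda_k^wF_k^w)+\sum_{j\in J}\mu_jg_j .
$$
\end{definition}

For locally Lipschitz data, (P1) and (P2) give
\begin{equation}\label{eq:sum}
\begin{split}
\partial_P\mathcal L_{\lambda,\mu}(x)&\subset\sum_{k\in K}\big(\lambda_k^c\partial F_k^c(x)+\lambda_k^w\partial F_k^w(x)\big)+\sum_{j\in J}\mu_j\partial g_j(x)\\
&\subset\sum_{k\in K}\lambda_k\partial^0F_k(x)+\sum_{j\in J}\mu_j\partial^0g_j(x).
\end{split}
\end{equation}

\section{Scalarization theorems}\label{sec3}

Minimizing a smooth penalty function of a mapping $h$ yields a subgradient inequality for a linear combination $\langle a,h\rangle$, with an error that is quadratic in the increment of $h$. In this section we decide when that error can be removed.

\begin{definition}
For $h:\R^n\to\R^N$ and $\gamma\in\R$, let $\mathcal P_\gamma(h)$ be the set of triples $(x,a,\xi)\in\R^n\times\R^N\times\R^n$ such that, for some $C\ge0$ and all $y$ near $x$,
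\begin{equation}\label{eq:P}
\langle a,h(y)-h(x)\rangle+\gamma\|h(y)-h(x)\|^2\ge\langle\xi,y-x\rangle-C\|y-x\|^2 .
\end{equation}
\end{definition}

If $\gamma=0$, or if $h$ is locally Lipschitz, then \eqref{eq:P} says that $\xi\in\partial_P\langle a,h\rangle(x)$. If $h$ is only $\frac12$-H\"older, the term containing $\gamma$ can be of first order in $\|y-x\|$. The next lemma lowers $\gamma$ by a small amount $\kappa$. Its point is that the cost in $\xi$ is an arbitrarily small multiple of $\kappa$, so that the step can be repeated.

\begin{lemma}\label{le:step}
Let $L,\theta>0$, and suppose that $\|h(y)-h(z)\|\le L\|y-z\|^{1/2}$ on an open set $U$. Put
$$
\rho:=\min\Big\{1,\frac{\theta^2}{32L^4}\Big\},\qquad\kappa_0:=\frac{\rho^2}{\theta+12L^2}.
$$
Let $0<\kappa\le\kappa_0$, $\xi_0\in\R^n$, and $(x,a,\xi)\in\mathcal P_\gamma(h)$ with $x\in U$ and $\|\xi-\xi_0\|\le1$. Then for every $\tau>0$ there is $(x',a',\xi')\in\mathcal P_{\gamma-\kappa}(h)$ with $x'\in U$ and
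$$
\|x'-x\|\le\tau,\qquad\|a'-a\|\le\tau,\qquad\|\xi'-\xi_0\|^2\le\|\xi-\xi_0\|^2+\theta\kappa .
$$
\end{lemma}

\begin{proof}
Put $e:=\xi-\xi_0$. Take $r>0$ so small that $x+2r\mathbb B^n\subset U$, that \eqref{eq:P} holds on this ball, and that $4Cr\le\theta\kappa/4$. For $\|z\|\le2$ define
$$
v(z):=\frac{h(x+rz)-h(x)}{\sqrt r},\qquad w(z):=\frac{\langle a,v(z)\rangle}{\sqrt r}+\gamma\|v(z)\|^2-\langle\xi,z\rangle .
$$
Then $v(0)=0$, $w(0)=0$ and $\|v(z)-v(z')\|\le L\|z-z'\|^{1/2}$. Dividing \eqref{eq:P} by $r$ gives $w\ge-\theta\kappa/4$. On $2\mathbb B^n\times[0,1]$ consider the continuous function
$$
\Theta(z,t):=w(z)-\kappa\langle v(z),v(z)-v(-e)\rangle+\frac{\theta\kappa t}{2}+\frac{\|z+te\|^2}{2(1+t)},
$$
and let $(\hat z,\hat t)$ be a minimizer. Since $\Theta(0,0)=0$, we have
\begin{equation}\label{eq:theta}
0\ge\Theta(\hat z,\hat t)\ge-\frac{\theta\kappa}4-\kappa L^2\sqrt{2\|\hat z+e\|}+\frac{\theta\kappa\hat t}2+\frac{\|\hat z+\hat te\|^2}4 .
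\end{equation}
As $\sqrt{2\|\hat z+e\|}\le\sqrt6<3$, it follows that
$$
\|\hat z+\hat te\|^2<\kappa(\theta+12L^2)\le\rho^2 .
$$
In particular $\|\hat z\|<2$. If $\hat t=1$, then $\|\hat z+e\|<\rho$, so $L^2\sqrt{2\|\hat z+e\|}<\theta/4$ and the right side of \eqref{eq:theta} is positive. Hence $\hat t<1$, and therefore $\partial_t\Theta(\hat z,\hat t)\ge0$. With $q:=-(\hat z+\hat te)/(1+\hat t)$ this reads
$$
\frac{\theta\kappa}2-\langle e,q\rangle-\frac{\|q\|^2}2\ge0,\qquad\textrm{that is,}\qquad\|e+q\|^2\le\|e\|^2+\theta\kappa .
$$
Thus $\xi':=\xi+q$ satisfies the required estimate. Set
$$
x':=x+r\hat z,\qquad a':=a+\sqrt r\,\big(\kappa v(-e)+2(\gamma-\kappa)v(\hat z)\big).
$$
For $y=x+rz$ with $\|z\|\le2$, expanding the squares gives
\begin{align*}
0&\le r\big(\Theta(z,\hat t)-\Theta(\hat z,\hat t)\big)\\
&=\langle a',h(y)-h(x')\rangle+(\gamma-\kappa)\|h(y)-h(x')\|^2-\langle\xi',y-x'\rangle+\frac{\|y-x'\|^2}{2r(1+\hat t)} .
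\end{align*}
These points $y$ fill a neighbourhood of $x'$, because $\|\hat z\|<2$. So $(x',a',\xi')\in\mathcal P_{\gamma-\kappa}(h)$. Finally, $\|v\|\le\sqrt2L$ independently of $r$. Hence $\|x'-x\|\le\tau$ and $\|a'-a\|\le\tau$ when $r$ is small enough.
\end{proof}

\begin{theorem}\label{th:scal}
Let $h:\R^n\to\R^N$ be locally $\frac12$-H\"older, and let $(x_0,a_0,\xi_0)\in\mathcal P_\gamma(h)$ for some $\gamma>0$. Then every neighbourhood of $(x_0,a_0,\xi_0)$ contains a triple $(x,a,\xi)$ with $\xi\in\partial_P\langle a,h\rangle(x)$.
\end{theorem}

\begin{proof}
Choose an open set $U\ni x_0$ and a constant $L$ as in Lemma \ref{le:step}. Let $0<\tau\le1$ and $\theta:=\tau^2/\gamma$, and choose a positive integer $l$ with $\kappa:=\gamma/l\le\kappa_0$. Apply Lemma \ref{le:step} repeatedly, with the same $\xi_0$ and with tolerance $\tau/l$. After $i\le l$ steps we have $(x_i,a_i,\xi_i)\in\mathcal P_{\gamma-i\kappa}(h)$ with $x_i\in U$ and
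$$
\|x_i-x_0\|\le\frac{i\tau}l,\qquad\|a_i-a_0\|\le\frac{i\tau}l,\qquad\|\xi_i-\xi_0\|^2\le i\theta\kappa\le\tau^2\le1 .
$$
The last bound permits the next step. For $i=l$ we obtain a triple in $\mathcal P_0(h)$ whose components are within $\tau$ of $x_0$, $a_0$ and $\xi_0$.
\end{proof}

We next construct the functions which show that no smaller exponent suffices.

\begin{proposition}\label{pr:counter}
There are functions $f,v:\R^2\to\R$, locally $\alpha$-H\"older for every $\alpha<\frac12$, such that
\begin{itemize}
\item[(a)] $f(0)=v(0)=0$, and $f+25v^2\ge0$ on $\R^2$;
\item[(b)] $\|\xi\|\ge1/\sqrt5$ for all $a\in\R$, $u\in\R^2$ and $\xi\in\partial(f+av)(u)$.
\end{itemize}
\end{proposition}

\begin{proof}
For $i\ge1$ put $d_i:=16^{-i}$, $b_i:=4^{-i}/i$ and $\ell_i:=d_i/b_i=i4^{-i}$. Let
$$
Z:=\{(x,s)\in\R^2:\dist(x-b_is,d_i\Z)\le d_i/10\ \textrm{ for all }i\ge1\}.
$$
We first build a function $W(x,s)$ that is semiconcave in $s$ and can be decreased at unit rate in $x$ outside $Z$. We then change variables so that, on $Z$, a step of size $\sigma$ in $s$ has length $O(\sigma^2)$.

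\medskip\noindent{\it Step 1: the function $W$.}
Let $\mathcal A$ be the set of sequences $z=(z_i)_{i\ge1}$ with $z_i\in d_i\Z$ and $\sum_i(z_{i+1}-z_i)^2/d_{i+1}<\infty$. Such a sequence has increments $O(4^{-i})$, so it has a limit $z_\infty$. Define
$$
\Delta_i(z,s):=(z_{i+1}+b_{i+1}s)-(z_i+b_is),\qquad E(z,s):=\sum_{i\ge1}\frac{\Delta_i(z,s)^2}{2d_{i+1}},
$$
$$
W(x,s):=\inf_{z\in\mathcal A}\{E(z,s)+|x-z_\infty|\}.
$$
Each $E(z,\cdot)$ is a quadratic polynomial with leading coefficient
$$
\sum_i\frac{(b_i-b_{i+1})^2}{2d_{i+1}}\le8\sum_ii^{-2}<16 .
$$
Taking $z=0$ gives $0\le W(x,s)\le|x|+16s^2$. The function $W$ is $1$-Lipschitz in $x$. Moreover, as an infimum of concave functions,
\begin{equation}\label{eq:conc}
s\mapsto W(x,s)-16s^2\quad\textrm{is concave.}
\end{equation}
Concave functions that are uniformly bounded on an open interval are uniformly Lipschitz on each compact subinterval. Hence $W$ is locally Lipschitz on $\R^2$.

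Fix $(x,s)$. We check that the infimum is attained. Along a minimizing sequence $z^{(l)}$, both $E(z^{(l)},s)$ and $z^{(l)}_\infty$ are bounded. It follows that $|z_i^{(l)}-z_\infty^{(l)}|\le C4^{-i}$ with $C$ independent of $i$ and $l$. Along a diagonal subsequence, each coordinate $z_i^{(l)}$ is therefore eventually equal to some $z_i\in d_i\Z$, and $z^{(l)}_\infty\to\lim_iz_i$. By Fatou's lemma, $z$ belongs to $\mathcal A$ and is a minimizer.

Fix $i$ and add $\pm d_{i+1}$ to all $z_l$ with $l>i$, choosing the sign opposite to that of $\Delta_i:=\Delta_i(z,s)$. The new sequence belongs to $\mathcal A$. Only the $i$th term of $E$ changes, and $z_\infty$ moves by $d_{i+1}$. Minimality gives
$$
0\le\frac{(|\Delta_i|-d_{i+1})^2-\Delta_i^2}{2d_{i+1}}+d_{i+1}=\frac32d_{i+1}-|\Delta_i| .
$$
Consequently
$$
|z_\infty-b_is-z_i|=\Big|\sum_{l\ge i}\Delta_l\Big|\le\frac32\cdot\frac{d_i}{15}=\frac{d_i}{10}\qquad(i\ge1),
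$$
so $(z_\infty,s)\in Z$. If $(x,s)\notin Z$, then $x\ne z_\infty$. Moving $x$ towards $z_\infty$, we obtain a sign $e\in\{-1,1\}$ such that
\begin{equation}\label{eq:desc}
W(x+et,s)\le W(x,s)-t\qquad\textrm{for all small }t>0 .
\end{equation}

\medskip\noindent{\it Step 2: the function $v$.}
Let $G$ be the primitive, with $G(0)=0$, of the characteristic function of $\{t:\dist(t,\Z)>1/4\}$. Then $G$ is nondecreasing and $1$-Lipschitz, and $G(t+1)=G(t)+\frac12$. The series
$$
Y(x,s):=\sum_{i\ge1}\frac{d_i}{i^2}\,G\Big(\frac{b_is-x}{d_i}\Big)
$$
converges locally uniformly. Its sum is nondecreasing in $s$ and satisfies
\begin{equation}\label{eq:Y}
|Y(x,s)-Y(x',s)|\le2|x-x'|,\qquad Y(x,s+\ell_i)-Y(x,s)\ge\frac{d_i}{2i^2}\quad(i\ge1).
\end{equation}
Since $\ell_i\to0$, each $Y(x,\cdot)$ is a strictly increasing bijection of $\R$. Define $v$ by $Y(x,v(x,y))=y$. Then $v(0,0)=0$.

Let $(x,y)$ and $(x',y')$ be at distance $r$, and let $s$ and $s'$ be the values of $v$ at these points. The first part of \eqref{eq:Y} gives $|Y(x,s')-Y(x,s)|\le3r$. By the second part, $|s'-s|<\ell_i$ whenever $r<r_i:=d_i/(6i^2)$. For $r_{i+1}\le r<r_i$ we thus have
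$$
\frac{|s'-s|}{r^\alpha}\le i\,4^{-i}\big(6(i+1)^216^{i+1}\big)^\alpha .
$$
The right side is bounded in $i$ if $\alpha<\frac12$. So $v$ is locally $\alpha$-H\"older for all such $\alpha$.

We also claim that
\begin{equation}\label{eq:flat}
|Y(x,s+\sigma)-Y(x,s)|\le9\sigma^2\qquad\textrm{for all }(x,s)\in Z,\ \sigma\in\R .
\end{equation}
Indeed, the argument of $G$ in the $i$th term starts within $\frac1{10}$ of an integer and changes by $\sigma/\ell_i$. If $\ell_i\ge8|\sigma|$, the term does not change, because $\frac1{10}+\frac18<\frac14$. Otherwise it changes by at most $i^{-2}b_i|\sigma|=i^{-4}\ell_i|\sigma|\le8i^{-4}\sigma^2$. Since $8\sum_ii^{-4}<9$, the claim follows.

\medskip\noindent{\it Step 3: the function $f$.}
Put $f(x,y):=W(x,v(x,y))-25v(x,y)^2$. Since $W$ is locally Lipschitz, $f$ is locally $\alpha$-H\"older for every $\alpha<\frac12$. Part (a) holds because $W\ge0$ and $W(0,0)=0$.

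Fix $a\in\R$ and put $\psi:=f+av$. Every point of $\R^2$ has the form $u=(x,Y(x,s))$, and then
$$
\psi(u)=W(x,s)-25s^2+as .
$$
We show that there are points $u'\ne u$, arbitrarily close to $u$, with
\begin{equation}\label{eq:slope}
\psi(u')\le\psi(u)-\|u'-u\|/\sqrt5 .
\end{equation}
If $(x,s)\notin Z$, take $u'=(x+et,Y(x+et,s))$ with $t>0$ small. Then $\|u'-u\|\le\sqrt5\,t$ by \eqref{eq:Y}, and $\psi(u')\le\psi(u)-t$ by \eqref{eq:desc}.

If $(x,s)\in Z$, put $u_\pm=(x,Y(x,s\pm\sigma))$ with $\sigma>0$ small. By \eqref{eq:conc},
$$
\psi(u_+)+\psi(u_-)-2\psi(u)\le-18\sigma^2 .
$$
Hence one of these two points, say $u'$, satisfies $\psi(u')\le\psi(u)-9\sigma^2$. By \eqref{eq:flat} and the strict monotonicity of $Y(x,\cdot)$, we have $0<\|u'-u\|\le9\sigma^2$. This proves \eqref{eq:slope} in both cases.

By \eqref{eq:slope}, every proximal subgradient of $\psi$ at every point has norm at least $1/\sqrt5$. Passing to limits gives (b).
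\end{proof}

\begin{remark}
A triple $(x,a,\xi)$ lies in $\mathcal P_\gamma(h)$ for some $\gamma>0$ exactly when $(\xi,-a)$ is a proximal normal to the graph of $h$ at $(x,h(x))$. Thus, for locally $\frac12$-H\"older $h$, Theorem \ref{th:scal} expresses the limiting coderivative as an outer limit:
$$
D^*h(x)(a)=\mathop{\rm Lim\,sup}_{(x',a')\to(x,a)}\partial_P\langle a',h\rangle(x').
$$
For locally Lipschitz $h$ this is a form of the classical scalarization formula \cite{Mord,RW}. To our recollection, a formula in which $a'$ varies together with $x'$ was proposed for continuous mappings by Ioffe \cite{Ioffe}, and the idea should be credited to him. We have not checked his precise statement or the erratum to that paper, and we do not use it. The displayed formula cannot hold for all continuous mappings: by Proposition \ref{pr:counter} it fails for $h=(f,v)$ at $x=0$, $a=(1,0)$, where $0$ belongs to the left side only.
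\end{remark}

\section{KKT optimality conditions}\label{sec4}

We now prove the main theorem. It contains a parameter $\beta$ that selects where complementarity is measured. The choice $\beta_j=g_j(\ub)$ measures it at the given point $\ub$, and the choice $\beta=0$ measures it at the new point $x$.

\begin{theorem}\label{th:main}
Let all $F_k$ and $g_j$ be locally $\frac12$-H\"older. Let $\varepsilon\in\R^m_+$, $\delta>0$ and $\ub\in M(F,\Bb(\ub,\delta),\varepsilon)$, and fix $\beta_j\in[g_j(\ub),0]$ for $j\in J$. Then for every $\eta>0$ there exist $x\in\R^n$ with $\|x-\ub\|<\delta$, a normalized multiplier $(\lambda,\mu)$ and $\xi\in\partial_P\mathcal L_{\lambda,\mu}(x)$ such that
\begin{itemize}
\item[(a)] $\displaystyle\delta\|\xi\|+\sum_{j\in J}\mu_j|\beta_j|<\frac12\sum_{k\in K}\lambda_k\varepsilon_k+\eta$;
\item[(b)] $g_j(x)<\eta$ for all $j\in J$, and $F_k(x)\prec_{CW}F_k(\ub)+[0,\eta]$ for all $k\in K$;
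\item[(c)] $\mu_j=0$ whenever $g_j(x)\le\beta_j$, and $\sum_{j\in J}\mu_j\,g_j(x)_+<\eta$.
\end{itemize}
\end{theorem}

\begin{proof}
{\it Step 1: a penalized problem.}
For $k\in K$ and $j\in J$ put
$$
c_k=c_{m+k}:=\frac{\varepsilon_k}2+\eta,\qquad c_{2m+j}:=\beta_j,\qquad\overline c:=\max_{k\in K}c_k,
$$
$$
h_k:=F_k^c-F_k^c(\ub)+c_k,\qquad h_{m+k}:=F_k^w-F_k^w(\ub)+c_k,\qquad h_{2m+j}:=g_j .
$$
Then $h_i(\ub)\le c_i$ for all $i$. Let $D:=\ub+\delta\mathbb B^n$. At each $u\in D$ some $h_i$ is positive. This is clear if $u\notin S$. If $u\in S$, weak $\varepsilon$-minimality gives $h_i(u)\ge\eta$ for some $i\le2m$. Hence
$$
P(u,t):=\sum_{i=1}^{2m+p}\big(h_i(u)-(1-t)c_i\big)_+^4
$$
satisfies $P(\ub,0)=0$ and $P(\cdot,1)>0$ on $D$. By compactness, there are $\nu\in(0,1)$ and $P_*>0$ such that $P\ge P_*$ on $D\times[1-\nu,1]$. The smooth function $\omega(u):=\sqrt{\delta^{-2}\|u-\ub\|^2+\nu^2}-\nu$ satisfies
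$$
\omega(\ub)=0,\qquad\omega(u)\ge\big(\|u-\ub\|/\delta-\nu\big)_+,\qquad\|\nabla\omega(u)\|<1/\delta .
$$
For $R>0$, let $(u_R,t_R)$ minimize
$$
\Phi_R(u,t):=\frac R4P(u,t)+\omega(u)-t
$$
over $D\times[0,1]$. Denote the minimum by $\varphi(R)$ and put $P_R:=P(u_R,t_R)$. The function $\varphi$ is nondecreasing with values in $[-1,0]$, and $\varphi(R/2)\le\varphi(R)-RP_R/8$. Therefore $RP_R\to0$ as $R\to\infty$. Fix $R$ with
\begin{equation}\label{eq:R}
P_R<\min\{P_*,(\eta/2)^4\},\qquad\overline c\,RP_R<\eta .
\end{equation}
Then $t_R<1-\nu$. Since $\omega(u_R)\le t_R$, we also have $\|u_R-\ub\|\le\delta(t_R+\nu)<\delta$.

\medskip\noindent{\it Step 2: estimates at the minimizer.}
Put
$$
s_i:=h_i(u_R)-(1-t_R)c_i,\qquad a_i^0:=R(s_i)_+^3,\qquad I_+:=\{i:s_i>0\},\qquad\zeta^0:=-\nabla\omega(u_R).
$$
As $t_R<1$, we have $\partial_t\Phi_R(u_R,t_R)\ge0$. Together with $\beta_j\le0$, this gives
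\begin{equation}\label{eq:t}
1\le\sum_ia_i^0c_i\le\overline c\sum_{i\le2m}a_i^0 .
\end{equation}
In particular $I_+\ne\emptyset$. We claim that $(x,a,\zeta)=(u_R,a^0,\zeta^0)$ satisfies
\begin{gather}
\|x-\ub\|<\delta,\qquad h_i(x)-c_i<\eta/2\quad(i\le2m),\qquad g_j(x)<\eta\quad(j\in J),\label{eq:s1}\\
a_i>0\quad(i\in I_+),\qquad g_j(x)>\beta_j\quad(2m+j\in I_+),\label{eq:s2}\\
\delta\|\zeta\|<\sum_ia_ic_i,\qquad\sum_{j\in J}a_{2m+j}\,g_j(x)_+<\eta\sum_{i\le2m}a_i .\label{eq:s3}
\end{gather}
Indeed, \eqref{eq:R} gives $s_i<\eta/2$ for all $i$. Moreover $h_i(u_R)-c_i\le s_i$ for $i\le2m$, and $g_j(u_R)\le s_{2m+j}$. This proves \eqref{eq:s1}. If $2m+j\in I_+$, then $g_j(u_R)>(1-t_R)\beta_j\ge\beta_j$, which proves \eqref{eq:s2}. The first part of \eqref{eq:s3} follows from $\delta\|\zeta^0\|<1$ and \eqref{eq:t}. In the second part, the left side is at most $RP_R<\eta/\overline c$, and \eqref{eq:t} applies again.

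\medskip\noindent{\it Step 3: passage to the Lagrangian.}
The point $u_R$ is an unconstrained local minimizer of $\Phi_R(\cdot,t_R)$. For $y$ near $u_R$ write $\Delta_i:=h_i(y)-h_i(u_R)$. If $i\notin I_+$, H\"older continuity gives
$$
(s_i+\Delta_i)_+^4\le\Delta_i^4=O(\|y-u_R\|^2).
$$
If $i\in I_+$, Taylor's formula gives a constant $\gamma>0$, which we take independent of $i$, such that
$$
\frac R4(s_i+\Delta_i)_+^4-\frac R4s_i^4\le a_i^0\Delta_i+\gamma\Delta_i^2 .
$$
Since $\omega$ is smooth, there is $C\ge0$ such that, for all $y$ near $u_R$,
$$
0\le\sum_{i\in I_+}(a_i^0\Delta_i+\gamma\Delta_i^2)-\langle\zeta^0,y-u_R\rangle+C\|y-u_R\|^2 .
$$
Thus $(u_R,(a_i^0)_{i\in I_+},\zeta^0)\in\mathcal P_\gamma((h_i)_{i\in I_+})$. By Theorem \ref{th:scal}, there are triples $(x,a,\zeta)$ arbitrarily close to $(u_R,a^0,\zeta^0)$ with $a_i=0$ for $i\notin I_+$ and $\zeta\in\partial_P(\sum_ia_ih_i)(x)$. The inequalities \eqref{eq:s1}--\eqref{eq:s3} are strict, so we can choose such a triple that still satisfies them.

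By \eqref{eq:s3}, $A:=\sum_{i\le2m}a_i>0$. Put
$$
\lambda_k^c:=a_k/A,\qquad\lambda_k^w:=a_{m+k}/A,\qquad\mu_j:=a_{2m+j}/A,\qquad\xi:=\zeta/A .
$$
The functions $A^{-1}\sum_ia_ih_i$ and $\mathcal L_{\lambda,\mu}$ differ by a constant, so $\xi\in\partial_P\mathcal L_{\lambda,\mu}(x)$. Part (a) is the first inequality of \eqref{eq:s3} divided by $A$. Part (b) follows from \eqref{eq:s1}. Part (c) follows from \eqref{eq:s2} and the second inequality of \eqref{eq:s3}.
\end{proof}

\begin{remark}
Penalization is the standard route to qualification-free conditions \cite{AMS,GJN,TYW}. The auxiliary variable $t$, used here and in Lemma \ref{le:step}, is in the spirit of the multidirectional mean value inequality of Clarke and Ledyaev \cite{CL}. The last term of $\Theta$ is a Hopf--Lax kernel from the theory of Hamilton--Jacobi equations.
\end{remark}

\begin{remark}\label{re:real}
Theorem \ref{th:main} also covers real-valued objectives $f_k$ with tolerances $e_k\ge0$. Take $F_k:=[0,2(f_k+C)_+]$ and $\varepsilon_k:=2e_k$, where $f_k+C>0$ on $\ub+\delta\mathbb B^n$. On this ball $F_k^c=F_k^w=f_k+C$, and the right side of (a) becomes $\sum_k\lambda_ke_k+\eta$. Since no qualification is needed, an equality constraint may be written as two inequalities.
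\end{remark}

The next theorem shows that the regularity assumption is optimal on the H\"older scale. The failure occurs at an exact solution with no active constraint, and it persists for the larger limiting subdifferential.

\begin{theorem}\label{th:sharp}
There is a MIOP with $n=2$, $m=p=1$ and $g_1\equiv-1$, whose objective is locally $\alpha$-H\"older for every $\alpha<\frac12$, with the following properties. The origin is weak minimal on $S=\R^2$, and there is $\delta>0$ such that
$$
\|\xi\|\ge1/\sqrt5\qquad\textrm{whenever }\|x\|\le\delta,\ (\lambda,\mu)\textrm{ is normalized and }\xi\in\partial\mathcal L_{\lambda,\mu}(x).
$$
In particular, Theorem \ref{th:main}(a) fails for this problem when $\varepsilon_1/2+\eta\le\delta/\sqrt5$.
\end{theorem}

\begin{proof}
Take $f$ and $v$ from Proposition \ref{pr:counter}, and put
$$
\tilde v:=\max\{-\tfrac1{25},\min\{v,\tfrac1{25}\}\},\qquad\tilde f:=f+25v^2-25\tilde v^2 .
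$$
Then $\tilde f\ge-25\tilde v^2\ge-|\tilde v|$. Define $F_1$ by
$$
F_1^c:=1+\tilde f+\tilde v,\qquad F_1^w:=1+\tilde f-\tilde v .
$$
This is an interval-valued function, because $F_1^w\ge1-2|\tilde v|>0$, and it has the stated regularity. The origin is weak minimal, since
$$
\max\{F_1^c,F_1^w\}=1+\tilde f+|\tilde v|\ge1=F_1^c(0)=F_1^w(0).
$$
Choose $\delta$ such that $|v|<\frac1{25}$ on $2\delta\mathbb B^2$. On this ball $\mathcal L_{\lambda,\mu}=f+(\lambda_1^c-\lambda_1^w)v+1-\mu_1$, so Proposition \ref{pr:counter}(b) applies.
\end{proof}

Two elementary examples concern the constants in Theorem \ref{th:main}(a).

\begin{example}\label{ex1}
Let $n=m=p=1$, $g_1\equiv-1$, $\varepsilon>0$, $\delta'>\delta$ and $F_1(u):=[0,\varepsilon(1-u/\delta')_+]$. Then $0\in M(F,S,\varepsilon)$, and every Lagrangian has derivative $-\varepsilon/(2\delta')$ on $[-\delta,\delta]$. Letting $\delta'\downarrow\delta$ shows that the factor $\frac12$ in (a) cannot be reduced.
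\end{example}

\begin{example}\label{ex2}
Let $n=2$, $m=p=1$, $\delta=1$, $\varepsilon=2$, and
$$
g_1(u):=u_2^2+(u_1-1)_+^2,\qquad f(u):=5-u_1(1+u_2^2)+u_2,\qquad F_1:=[0,2f_+].
$$
On $S=(-\infty,1]\times\{0\}$ we have $f\ge f(0)-1$, so $0\in M(F,S,\varepsilon)$. For $\|x\|\le1$,
$$
\nabla\mathcal L_{\lambda,\mu}(x)=(-1-x_2^2,\;1-2x_1x_2+2\mu_1x_2).
$$
The norm of this vector always exceeds $1$, and it equals $\sqrt2$ if $x\in S$. So (a) fails for $\eta=0$, even as a non-strict inequality. Moreover, for small $\eta$ the point $x$ cannot be chosen feasible.
\end{example}

Exact feasibility and $\eta=0$ can be recovered under the following condition.

\begin{definition}(see \cite{TYW})
Let the $g_j$ be locally Lipschitz. A point $x\in S$ is quasinormal if there is no $\mu\in\R^p_+\setminus\{0\}$ with both of the following properties: $0\in\sum_j\mu_j\partial g_j(x)$, and there is a sequence $x_i\to x$ such that $g_j(x_i)>0$ for all $i$ and all $j$ with $\mu_j>0$.
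\end{definition}

BCQ at $x$ excludes every nonzero $\mu\ge0$ that is supported on the active constraints and satisfies $0\in\sum_j\mu_j\partial^0g_j(x)$. Hence BCQ implies quasinormality. The converse fails, for instance for the constraints $u\le0$ and $-u\le0$ on $\R$.

\begin{corollary}\label{co:exact}
Let the data be locally Lipschitz, $\varepsilon\in\R^m_+$, $\delta>0$ and $\ub\in M(F,\Bb(\ub,\delta),\varepsilon)$. Suppose that every point of
$$
X:=\{x\in\Bb(\ub,\delta):F_k(x)\preccurlyeq_{CW}F_k(\ub)\ \ \forall k\in K\}
$$
is quasinormal. Then there are $x_\delta\in X$ and a normalized multiplier $(\lambda,\mu)$ such that $\mu_jg_j(x_\delta)=0$ for all $j\in J$ and
$$
0\in\sum_{k\in K}\big(\lambda_k^c\partial F_k^c(x_\delta)+\lambda_k^w\partial F_k^w(x_\delta)\big)+\sum_{j\in J}\mu_j\partial g_j(x_\delta)+\frac1{2\delta}\Big(\sum_{k\in K}\lambda_k\varepsilon_k\Big)\mathbb B^n .
$$
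\end{corollary}

\begin{proof}
Apply Theorem \ref{th:main} with $\beta=0$ and $\eta=1/i$ to obtain $x_i$, $(\lambda^i,\mu^i)$ and $\xi_i$. By (a), the sequence $\xi_i$ is bounded. Decompose $\xi_i$ according to the first inclusion in \eqref{eq:sum}. By (P1), we may pass to a subsequence along which $x_i\to x_\delta$, $\lambda^i\to\lambda$, and each subgradient in the decomposition converges to a limiting subgradient at $x_\delta$. By (b), $x_\delta\in X$.

Suppose that $\|\mu^i\|\to\infty$ and $\mu^i/\|\mu^i\|\to\overline\mu$ along a subsequence. Dividing the decomposition by $\|\mu^i\|$ gives $0\in\sum_j\overline\mu_j\partial g_j(x_\delta)$. By (c), $g_j(x_i)>0$ for large $i$ whenever $\overline\mu_j>0$. This contradicts quasinormality. So we may assume that $\mu^i\to\mu$, and the inclusion follows from (a). If $\mu_j>0$, then (c) gives $g_j(x_\delta)\ge0$, and hence $g_j(x_\delta)=0$.
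\end{proof}

\begin{remark}
By \eqref{eq:sum}, Corollary \ref{co:exact} contains \cite[Theorem 4.1]{ZLH}. The radius $\max_k\varepsilon_k/(2\delta)$ can already be extracted from the proof given there. The limit argument above is that of \cite[Theorem 3.3]{TYW}.
\end{remark}

We turn to the choice $\beta_j=g_j(\ub)$.

\begin{definition}(\cite{DDTA,KSDD,ZLH})
Let the data be locally Lipschitz and let $\sigma>0$. A point $\ub\in S$ is a modified $\sigma$-KKT point if there are $x\in\R^n$, $u_k\in\partial^0F_k(x)$, $v_j\in\partial^0g_j(x)$, $\mu\in\R^p_+$, and $\lambda_k\ge0$ with $\sum_k\lambda_k=1$, such that
$$
\|x-\ub\|\le\sqrt\sigma,\qquad\Big\|\sum_{k\in K}\lambda_ku_k+\sum_{j\in J}\mu_jv_j\Big\|\le\sqrt\sigma,\qquad\sum_{j\in J}\mu_jg_j(\ub)\ge-\sigma .
$$
\end{definition}

\begin{corollary}\label{co:mod}
Let the data be locally Lipschitz, $\varepsilon\in\R^m_+$ and $\sigma>\frac12\max_k\varepsilon_k$. If $\ub\in M(F,\Bb(\ub,\sqrt\sigma),\varepsilon)$, in particular if $\ub\in M(F,S,\varepsilon)$, then $\ub$ is a modified $\sigma$-KKT point.
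\end{corollary}

\begin{proof}
Apply Theorem \ref{th:main} with $\delta=\sqrt\sigma$, $\beta_j=g_j(\ub)$ and $\eta=\sigma-\frac12\max_k\varepsilon_k$. Part (a) gives
$$
\sqrt\sigma\,\|\xi\|+\sum_{j\in J}\mu_j|g_j(\ub)|<\sigma .
$$
It remains to decompose $\xi$ by \eqref{eq:sum}.
\end{proof}

\begin{remark}
By Remark \ref{re:real}, the same holds for real-valued problems whenever $\sigma>\max_ke_k$. In contrast with \cite[Theorem 3.9]{KSDD}, neither convexity nor Slater's condition is assumed.
\end{remark}

For quasi-minimal solutions we obtain a sequential condition. Its case $\varepsilon=0$ extends the approximate KKT condition of \cite[Theorem 3.1]{TYW}, in Lagrangian form, from Lipschitz to $\frac12$-H\"older data.

\begin{corollary}
Let the data be locally $\frac12$-H\"older, let $\varepsilon\in\R^m_+$, and let $\ub$ be locally weak $\varepsilon$-quasi-minimal. Then there are $x_i\to\ub$, normalized multipliers $(\lambda^i,\mu^i)$ and $\xi_i\in\partial_P\mathcal L_{\lambda^i,\mu^i}(x_i)$ such that $\mu_j^i=0$ whenever $g_j(x_i)\le0$, and
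$$
\limsup_{i\to\infty}\Big(\|\xi_i\|-\frac12\sum_{k\in K}\lambda_k^i\varepsilon_k\Big)\le0,\qquad\sum_{j\in J}\mu_j^i|g_j(x_i)|\to0 .
$$
\end{corollary}

\begin{proof}
For all small $\delta$ we have $\ub\in M(F,\Bb(\ub,\delta),\delta\varepsilon)$, since $\varepsilon_k\|z-\ub\|\le\delta\varepsilon_k$ on $\Bb(\ub,\delta)$. Apply Theorem \ref{th:main} with $\delta=\delta_i\downarrow0$, tolerance $\delta_i\varepsilon$, $\beta=0$ and $\eta=\delta_i^2$. The assertions follow from (c) and from (a) divided by $\delta_i$.
\end{proof}

\section{An application to noncooperative games}\label{sec5}

Consider the game of \cite[Section 5]{ZLH}. Player $i\in\{1,\dots,l\}$ chooses $u_i$ in $S^i:=\{u\in\R^n:g_j^i(u)\le0\ \ \forall j\in J\}$ and has interval-valued losses $F_k^i(u_i,u_{-i})$, $k\in K$. Here $u_{-i}$ collects the strategies of the other players. A feasible profile $\ub$ is a weak $\varepsilon$-Nash equilibrium if $\ub_i\in M(F^i(\cdot,\ub_{-i}),S^i,\varepsilon)$ for every $i$. We write $\mathcal L^i_{\lambda,\mu}$ for the Lagrangian of this problem of player $i$.

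\begin{theorem}
Let $\ub$ be a weak $\varepsilon$-Nash equilibrium, and let all $F_k^i(\cdot,\ub_{-i})$ and $g_j^i$ be locally $\frac12$-H\"older on $\R^n$. Then for all $\delta,\eta>0$ and each player $i$ there are $x^i$ with $\|x^i-\ub_i\|<\delta$, a normalized multiplier $(\lambda^i,\mu^i)$ and $\xi^i\in\partial_P\mathcal L^i_{\lambda^i,\mu^i}(x^i)$ such that
$$
\max_{j\in J}g_j^i(x^i)<\eta,\qquad\delta\|\xi^i\|+\sum_{j\in J}\mu_j^i|g_j^i(\ub_i)|<\frac12\sum_{k\in K}\lambda_k^i\varepsilon_k+\eta .
$$
\end{theorem}

\begin{proof}
Apply Theorem \ref{th:main} to the problem of player $i$, with $\beta_j=g_j^i(\ub_i)$.
\end{proof}

In the same way, applying Corollary \ref{co:exact} to each player strengthens \cite[Theorem 5.1]{ZLH}.

\section{Conclusions}\label{sec6}

If the data of a MIOP are locally $\frac12$-H\"older, then near every weak $\varepsilon$-minimal solution some normalized Lagrangian has an almost stationary, almost feasible point. No constraint qualification is needed, and both the exponent and the constant in the estimate are optimal. For Lipschitz data this strengthens the KKT theorem of \cite{ZLH} and shows that approximate solutions of nonconvex problems are modified approximate KKT points.

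Two questions remain open here: (i) which moduli of continuity between $\sqrt r$ and the powers $r^\alpha$, $\alpha<\frac12$, still permit Theorem \ref{th:main}; (ii) which form the results take in infinite-dimensional spaces, where our compactness arguments are unavailable.

\end{document}
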